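# Perfect Price Discrimination in the Arrow-Debreu Model, and a Dichotomy for the Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel and Vazirani showed that a price discriminating middleman makes Fisher markets with additively separable, piecewise-linear, concave (plc) utilities tractable. We turn their model into a closed economy: any number of sellers discriminate perfectly, and their revenues are the incomes of the agents who own them. If utilities add across sellers and the trade graph is strongly connected, then equilibria exist and are the solutions of one convex program. For such plc exchange economies, an exact equilibrium can be computed in polynomial time.

We use this model to determine how the complexity of the core of a plc exchange economy depends on the number of owners of a good. If every good has one owner, an exact core allocation can be found in polynomial time, although Walrasian equilibria of these economies are PPAD-hard to compute. This needs no connectivity assumption, and it extends to owners whose technologies are arbitrary bounded linear programs. If a good may have two owners, the problem is PPAD-complete. Under the PCP-for-PPAD conjecture, it is then also hard to approximate within some constant factor.

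## 1 Introduction

General equilibrium theory offers two classical predictions for the outcome of trade. One is the Walrasian equilibrium [1], in which agents respond to prices. The other is Edgeworth's core, which consists of the allocations that no coalition can improve upon, for all its members, using its own resources. Equilibria lie in the core, and the core shrinks to the equilibria as competition grows [7].

Computing an equilibrium is PPAD-hard already for plc utilities [4, 5, 24]. Goel and Vazirani [15] responded by changing the market. They gave Fisher's model a middleman who charges each buyer for the utility she receives, and they showed that the resulting equilibria solve a convex program. Their model has since been extended to non-separable utilities [23] and solved via generalized flows [25], and its allocation is known to approximate the traditional Fisher equilibrium [14].

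In these works, buyers bring fixed amounts of money and the middleman's earnings leave the market. So they do not say whether price discrimination makes *general* equilibrium tractable. Nor do they say whether it can give exact answers to questions about economies that have no middleman. This paper addresses both points.

Our model has many perfectly discriminating sellers, and agents live on their shares of the sellers' revenues. Utilities must add across sellers. Within one seller, any concave utilities and any bounded convex technology are allowed; a single seller may be an entire production economy of [15]. When the trade graph is strongly connected, we show that equilibria exist, have unique utilities, and are captured by a convex program (Theorem 3). For plc exchange economies we compute an exact equilibrium in polynomial time (Theorem 6). One special case is the market of [15] in which buyers have utility for money, for which a convex program was left open.

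Our main result is a dichotomy for the core of ordinary plc exchange economies.

- **Monopoly is easy.** If each good has a single owner, or is valued linearly by everyone, then an exact, Pareto optimal core allocation can be computed in polynomial time (Corollary 9). More generally, when utilities add across owners and technologies are polyhedral, finding a core allocation reduces to linear optimization over each owner's technology (Theorem 8).
- **Duopoly is hard.** If a good may have two owners, then finding a core allocation is PPAD-complete, for any fixed ratio between their holdings. Under the PCP-for-PPAD conjecture, some constant-factor approximation is PPAD-hard as well (Theorem 10).

The first result cannot be obtained by computing a Walrasian equilibrium, since that is PPAD-hard even with single owners (Section 2.4). Instead, we let each owner extract the whole surplus generated by her goods. The second result shows what goes wrong with two owners. A buyer can play one against the other, and this restores the linear prices that cause hardness.

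To our knowledge, the only previous routes to the core of a plc exchange economy were Scarf's algorithm [22] and Walrasian equilibrium. The latter gives polynomial time in special cases, such as linear utilities [17] or a constant number of goods or agents [11]. Hardness of the core was known for explicitly given balanced games [19] and, under the same conjecture, for public goods with non-separable utilities [21]. Existence and efficiency of general equilibrium with a discriminating monopolist were studied in [12].

Several of our tools are borrowed. Treating an agent's utility as a commodity is a device from the theory of market games [3]. Once discriminating sellers are described in this way, our program belongs to the family of programs in logarithmic prices due to Nenakov and Primak [20], Jain [17], and Jain and Varadarajan [18]. Existence via duality was proved for linear markets in [10]. Our rounding uses Diophantine approximation as in [13, 16]. The hardness proof combines the small traders of [7] with gates built from capped utilities, as in [5, 9, 24]. Its new ingredient is a pair of competing retailers.

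### 1.1 Outline of the paper

Section 2 defines the model and the core. Section 3 gives the convex program, and Section 4 solves it in polynomial time. Sections 5 and 6 prove the two sides of the dichotomy. Section 7 gives the welfare theorems.

## 2 The Market Model

### 2.1 Sellers, owners and equilibrium

A *market* has a set $A=\{1,\dots,n\}$ of agents and finitely many sellers. Seller $k$ is described by a nonempty compact convex set $U_k\subseteq \mathbf R^n_+$. She chooses a *plan* $v^k\in U_k$, which delivers utility $v^k_i$ to agent $i$. The utility of agent $i$ is $u_i=\sum_k v^k_i$. We write $U=\sum_k U_k$. Agent $i$ owns a share $\theta_{ik}\ge0$ of seller $k$, where $\sum_i\theta_{ik}=1$.

As in [15], agent $i$ has a *rate* $r_i$, the utility she receives per dollar charged. We work with $\beta_i=1/r_i$. The largest revenue available to seller $k$ is
$$R_k(\beta)=\max_{v\in U_k}\beta\cdot v .$$
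A vector $\beta>0$ and plans $v^k\in U_k$ form an *equilibrium* if:

**(E1)** Each seller maximizes her revenue: $\beta\cdot v^k=R_k(\beta)$.

**(E2)** Each agent spends exactly her income: $\beta_iu_i=\sum_k\theta_{ik}R_k(\beta)$.

The *trade graph* has an arc from agent $i$ to agent $l$ if some seller $k$ has $\theta_{ik}>0$ and has a plan $v\in U_k$ with $v_l>0$. The market is *connected* if this graph is strongly connected.

The market is *polyhedral* if the shares are rational and each $U_k$ is a rational polytope, given by an oracle that maximizes linear functions over it. Its size $L$ bounds the numbers of agents and sellers, the encoding length of the shares, and the encoding length of any vertex of any $U_k$. If $U_k$ is specified by a linear program, the oracle is an LP solver. By the equivalence of optimization and separation [16, Theorem 6.4.9], we can solve in polynomial time any LP consisting of the constraints $v^k\in U_k$ and explicit linear inequalities.

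### 2.2 Exchange economies with plc utilities

In a *plc exchange economy* there is one unit of each divisible good $j$, and agent $i$ owns $\theta_{ij}$ of it. Her utility for a bundle is $\sum_j f_{ij}(x_{ij})$. Each $f_{ij}$ is non-decreasing, piecewise-linear and concave, with $f_{ij}(0)=0$. All data are rational.

Each piece of $f_{ij}$ is a *segment* $s$ of agent $i$ and good $j$, with slope $a_s$ and length $l_s$. In forming the market we discard segments of slope zero and truncate lengths to at most 1. We then create one seller per good:
$$U_j=\Big\{v:\ v_i=\sum_{s\text{ of } i,j}a_sx_s,\quad 0\le x_s\le l_s,\quad \sum_{s\text{ of }j}x_s\le1\Big\}.$$

By LP duality, (E1) provides a price $p_j$ for each good. Segments with $\beta_ia_s>p_j$ are sold in full, and those with $\beta_ia_s<p_j$ are not sold. Together with (E2), this is the condition of [15] for $r_i$ to be the optimal rate of agent $i$, given her income. If all utilities are linear, we obtain the linear Arrow-Debreu market.

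### 2.3 The Goel-Vazirani markets, and other special cases

To obtain the markets of [15], add an agent 0 who owns the middleman and wants only money. The middleman's set consists of the utility vectors that can be produced for the buyers, which we assume to be bounded. Buyer $i$ has $m_i$ dollars and a plc utility $f_{i0}$ for money. She owns a seller whose set is the convex hull of the following plans: for $0\le t\le m_i$, deliver $t$ to agent 0 and $f_{i0}(m_i-t)$ to buyer $i$.

Normalize $\beta_0=1$. Then (E2) says that buyer $i$ pays $t$ dollars for her goods, at rate $r_i$. Condition (E1) says that she keeps the segments of money with slope above $r_i$ and spends those with slope below $r_i$. This is the market of [15, Section 11], and $f_{i0}=0$ gives the markets without utility for money.

The model also covers goods that can be copied. If lotteries are allowed, it covers indivisible goods and fixed costs too: take $U_k$ to be the convex hull of the seller's options.

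### 2.4 The core

For a nonempty coalition $S$, let $V(S)\subseteq\mathbf R^S$ consist of the vectors dominated by a utility vector that $S$ can achieve on its own. We say $S$ *blocks* $u$ if some $w\in V(S)$ has $w_i>u_i$ for all $i\in S$. A feasible outcome with utilities $u$ is in the *core* if no coalition blocks $u$. It is in the *$\alpha$-core* if no coalition blocks $\alpha u$.

In an exchange economy, $S$ acts on its own by redistributing its endowments. In a market, $S$ operates each seller at the scale of its share $\theta_{Sk}=\sum_{i\in S}\theta_{ik}$. Thus it achieves the restrictions to $S$ of the vectors in $\sum_k\theta_{Sk}U_k$.

The two definitions agree for a plc exchange economy in which each good either has a single owner or is valued linearly by all agents. In the first case $\theta_{Sj}\in\{0,1\}$. In the second, $\theta_{Sj}$ units of the good yield exactly the set $\theta_{Sj}U_j$.

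Walrasian equilibria remain hard to compute with single owners. Take a plc Fisher market with non-satiated buyers, and replace each budget by that many units of a currency owned by that buyer alone. Add a merchant who owns all the goods and has utility 1 per unit of each currency. In a Walrasian equilibrium the merchant buys all the currencies, so they have equal prices. This gives a Fisher equilibrium, which is PPAD-hard to find [5, 24].

## 3 A Convex Program for the Model

Write $\beta_i=e^{y_i}$. The utility that agent $i$ can pay for is
$$I_i(y)=\frac1{\beta_i}\sum_k\theta_{ik}R_k(\beta)=\sum_k\theta_{ik}\max_{v\in U_k}\sum_l v_l\,e^{y_l-y_i}.$$
Since plans are nonnegative, $I_i$ is convex. It is unchanged if the same constant is added to all coordinates of $y$. Consider the convex program
$$\begin{aligned}\text{minimize}\quad & t && (1)\\ \text{subject to}\quad & \forall i\in A:\ I_i(y)-\sum_k v_i^k\le t\\ & \forall k:\ v^k\in U_k .\end{aligned}$$

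**Lemma 1** *Every feasible solution of (1) has $t\ge0$. The feasible solutions with $t=0$ are exactly the equilibria.*

**Proof :** The shares of each seller add up to 1, so
$$\sum_i\beta_i\big(I_i(y)-u_i\big)=\sum_k\big(R_k(\beta)-\beta\cdot v^k\big). \tag{2}$$
Every term on the right is nonnegative, hence $t\ge0$. If $t=0$, every term on the left is nonpositive. Then all terms on both sides vanish, which gives (E1) and (E2). The converse is immediate. □

Let $C\ge1$ bound the coordinates of all vectors in $U$. Choose $c\in(0,1]$ such that, for every arc $(i,l)$, we have $\theta_{ik}v_l\ge c$ for some $k$ and some $v\in U_k$.

**Lemma 2** *In a connected market, every feasible solution of (1) with $y_1=0$ and $t\le T$ satisfies $\|y\|_\infty\le n\ln((C+T)/c)$.*

**Proof :** For an arc $(i,l)$ we have $c\,e^{y_l-y_i}\le I_i(y)\le C+T$. Apply this along paths to and from agent 1. □

**Theorem 3** *Every connected market has an equilibrium. The equilibria are exactly the optimal solutions of (1), and all of them give the same utilities.*

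**Proof :** By Lemma 2, the optimum $t^*$ is attained, say at $y$ with utilities $u$. By Lemma 1, the first two claims follow if $t^*\le0$.

The inequalities of (1) can be made strict by raising $t$. Hence there are Lagrange multipliers $\lambda\ge0$, with $\sum_i\lambda_i=1$, such that $(y,u)$ minimizes $\sum_i\lambda_i(I_i(y)-u_i)$ over $\mathbf R^n\times U$, and the minimum is $t^*$. Minimality in $u$ gives $\lambda\cdot u=\sum_kR_k(\lambda)$. Minimality in $y$ gives $0\in\sum_i\lambda_i\partial I_i(y)$.

By Danskin's theorem, the subgradients of $\max_{v\in U_k}\sum_lv_le^{y_l-y_i}$ are the vectors $\sum_lv_le^{y_l-y_i}(\mathbf e_l-\mathbf e_i)$, where $v$ maximizes $\beta\cdot v$ over $U_k$. So there are maximizers $v^{ik}\in U_k$ for which the numbers
$$b_{il}=\sum_k\theta_{ik}v_l^{ik},\qquad F_{il}=\lambda_ib_{il}\beta_l/\beta_i$$
satisfy $\sum_{i,l}F_{il}(\mathbf e_l-\mathbf e_i)=0$. In other words, $F$ is a circulation, possibly with loops. Moreover, $\sum_{i,l}F_{il}=\sum_i\lambda_iI_i(y)$.

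Put $\mu_i=\lambda_i/\beta_i$. If $F_{il}>0$, then both $i$ and $l$ have outgoing flow, so $\mu_i,\mu_l>0$. Since $\sum_i\theta_{ik}v^{ik}\in U_k$,
$$\lambda\cdot u=\sum_kR_k(\lambda)\ \ge\ \sum_{i,l}\lambda_lb_{il}\ \ge\sum_{F_{il}>0}F_{il}\frac{\mu_l}{\mu_i}\ \ge\ \sum_{i,l}F_{il}.$$
For the last inequality, decompose $F$ into cycles. Around a cycle the ratios $\mu_l/\mu_i$ have product 1, so their average is at least 1. Therefore $t^*\le0$.

For uniqueness, join two optimal solutions by a line segment $(y(\tau),u(\tau))$, $0\le\tau\le1$. All its points are equilibria, so $I_i(y(\tau))=u_i(\tau)$. Let $v^k$ be the plans at $\tau=1/2$. The convex function
$$\tau\mapsto\sum_{k,l}\theta_{ik}v^k_l\,e^{y_l(\tau)-y_i(\tau)}$$
is at most the affine function $u_i(\tau)$, with equality at $1/2$. Hence the two coincide. A nonnegative combination of exponentials is affine only if it is constant, so $u_i(0)=u_i(1)$. □

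## 4 Solving the Program in Polynomial Time

**Lemma 4** *Given a connected polyhedral market and a rational $\varepsilon\in(0,1)$, we can compute, in time polynomial in $L$ and $\log(1/\varepsilon)$, a rational vector $\beta$ and rational plans such that*
$$\forall i:\quad \sum_k\theta_{ik}R_k(\beta)\le\beta_i(u_i+\varepsilon).$$
*Moreover, $1\le\beta_i\le2^{\mathrm{poly}(L)}$, where the bound does not depend on $\varepsilon$.*

**Proof :** The function $\phi(y)=\min_{u\in U}\max_i(I_i(y)-u_i)$ is convex. By Lemma 2 and Theorem 3, it attains its minimum, 0, in a box of side $\mathrm{poly}(L)$ centered at the origin. On a box twice as large, $\phi$ is Lipschitz with constant $2^{\mathrm{poly}(L)}$.

When the numbers $e^{y_i}$ are rational, the oracles give each $I_i(y)$ exactly, and one LP gives $\phi(y)$ together with plans attaining it. So $\phi$ can be evaluated to any precision in polynomial time. The ellipsoid method [16, Theorem 4.3.13] then finds a point $y$ with $\phi(y)\le\varepsilon/2$. Replace $(e^{y_i})$ by a sufficiently close rational vector, scale it so that its least coordinate is 1, and solve the LP once more. □

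The next lemma converts approximate solutions into exact ones. It is a standard use of Diophantine approximation [13, 16]. We will rely on the fact that it needs no list of the inequalities.

**Lemma 5** *Let $d,H$ be positive integers and $Q=2^{d^2}(3H)^d$. Given $z\in\mathbf Q^d$, we can compute in polynomial time a vector $z'\in\mathbf Q^d$ such that, for all $a\in\mathbf Z^d$ with $\|a\|_1\le H$ and all $b\in\mathbf Z$,*
$$a\cdot z\le b+\frac1{3Q}\quad\Longrightarrow\quad a\cdot z'\le b .$$

**Proof :** By [16, Theorem 5.3.19], we can find an integer $1\le q\le Q$ and a vector $w\in\mathbf Z^d$ with $\|qz-w\|_\infty\le1/(3H)$. Let $z'=w/q$. The hypothesis gives $a\cdot w\le qb+2/3$, and $a\cdot w$ is an integer. □

**Theorem 6** *If the market of a plc exchange economy is connected, then it has a rational equilibrium, and one can be computed in polynomial time.*

**Proof :** Ignore goods that have no segments. Let $c_j=\min(1,\sum_{s\text{ of }j}l_s)$; replacing the supply of good $j$ by $c_j$ does not change $U_j$. Let $a_{\min}$ be the least slope.

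We use variables $\beta_i,p_j,q_s,g_s$. For a segment $s$ of agent $i$ and good $j$, abbreviate $h_s=l_sp_j-g_s$ and $w_s=p_j+q_s-a_s\beta_i$. Consider the system
$$\begin{gathered}\beta_i\ge1,\qquad p_j\ge a_{\min},\qquad q_s,g_s,h_s,w_s\ge0,\qquad q_sh_s=g_sw_s=0,\\ \sum_{s\text{ of }j}g_s=c_jp_j,\qquad \sum_{s\text{ of }i}(g_s+l_sq_s)=\sum_j\theta_{ij}\Big(c_jp_j+\sum_{s\text{ of }j}l_sq_s\Big).\end{gathered}\tag{3}$$
With $x_s=g_s/p_j$, we have the identity
$$\beta_ia_sx_s=g_s+l_sq_s-(q_sh_s+g_sw_s)/p_j. \tag{4}$$

In a solution of (3), $x$ and $(p,q)$ satisfy complementary slackness for every seller's LP. This gives (E1), and $R_j(\beta)=c_jp_j+\sum_{s\text{ of }j} l_sq_s$. Then (4) gives (E2). So it suffices to solve (3).

Take $\beta$ and $x$ from Lemma 4. Seller $j$'s optimum fills segments in decreasing order of $\beta_ia_s$ until $c_j$ units are sold. Let $p_j$ be the value of $\beta_ia_s$ on the last segment used. Put $q_s=\max(0,\beta_ia_s-p_j)$ and $g_s=p_jx_s$. All inequalities of (3) hold, and again $R_j(\beta)=c_jp_j+\sum_{s\text{ of }j} l_sq_s$. By (4),
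$$R_j(\beta)-\beta\cdot v^j=\Big(c_jp_j-\sum_{s\text{ of }j}g_s\Big)+\sum_{s\text{ of }j}\frac{q_sh_s+g_sw_s}{p_j}.$$
The terms on the right are nonnegative, and by (2) each is at most $\varepsilon\sum_i\beta_i$. The $i$th term on the left of (2) is at most $\varepsilon\beta_i$, and these terms have nonnegative sum. So each of them is at most $\varepsilon\sum_i\beta_i$ in absolute value.

Thus the linear equations of (3) hold to within $\varepsilon\,2^{\mathrm{poly}(L)}$. In each product, one factor is at most $\sqrt\varepsilon\,2^{\mathrm{poly}(L)}$; replace the product condition by the equation setting that factor to zero. After clearing denominators, all coefficients are at most $2^{\mathrm{poly}(L)}$. For a suitable $\varepsilon=2^{-\mathrm{poly}(L)}$, Lemma 5 returns an exact solution. □

With production, equilibria can be irrational, just as they can for Leontief utilities [6]. Take three buyers with one dollar each, where buyer $i$ has utility 1 per unit of good $i$. Suppose a firm can produce any nonnegative amounts with $x_1+x_3\le1$ and $x_2+x_3\le2$. The equilibrium maximizes $x_1x_2x_3$, which gives $x_3=1-1/\sqrt3$. Thus the assertion in [15] that the program with production is always rational (Theorem 35 of the manuscript, stated without proof) needs a restriction. The core, however, can still be computed exactly, as we show next.

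## 5 Computing the Core under Monopoly

**Lemma 7** *For a polyhedral market, or any plc exchange economy, of size $L$, there is an $\varepsilon_0=2^{-\mathrm{poly}(L)}$ with the following property. Given a rational $u\in V(A)$ such that no coalition blocks $u+\varepsilon_0\mathbf 1$, we can compute a Pareto optimal outcome in the core in polynomial time.*

**Proof :** Each $V(S)$ is the downward closure of a polytope whose vertices have encoding length $\mathrm{poly}(L)$. By [16, Lemma 6.2.4], it is defined by integer inequalities $a\cdot w\le b$ with $0<\|a\|_1\le H$. Here $H=2^{\mathrm{poly}(L)}$ does not depend on $S$. Coalition $S$ blocks a vector exactly when its restriction to $S$ is interior to $V(S)$, that is, when all these inequalities are strict.

Take $Q$ from Lemma 5 with $d=n$, and let $\varepsilon_0=1/(3HQ)$. For every $S$, some inequality of $V(S)$ has $a\cdot u|_S\ge b-1/(3Q)$. Round $u$ to $u'$ by Lemma 5. Then $a\cdot u'|_S\ge b$, so $S$ does not block $u'$. The inequalities of $V(A)$ are preserved too, so $u'\in V(A)$.

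Finally, solve an LP to maximize total utility subject to each agent $i$ receiving at least $u_i'$. The result is Pareto optimal and unblocked. □

**Theorem 8** *In every polyhedral market, connected or not, a rational Pareto optimal outcome in the core can be computed in polynomial time, with polynomially many calls to the sellers' oracles.*

**Proof :** For each strongly connected component $D$ of the trade graph, form a market with agent set $D$. It has a seller for each $k$ with $\theta_{Dk}>0$, whose set is $\theta_{Dk}U_k|_D$ and whose shares are $\theta_{ik}/\theta_{Dk}$. This market is connected. Lemma 4, with $\varepsilon=\varepsilon_0$, gives numbers $\beta_i>0$ and $u_i$ for $i\in D$ such that
$$\sum_k\theta_{ik}\max_{v\in U_k}\sum_{l\in D}\beta_lv_l\ \le\ \beta_i(u_i+\varepsilon_0).$$
The components' plans can be carried out together, because $\sum_D\theta_{Dk}U_k=U_k$. Since plans are nonnegative, $u\in V(A)$.

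Suppose that $S$ blocks $u+\varepsilon_0\mathbf 1$ using $w\in V(S)$. Let $D$ be the first component, in topological order, that meets $S$, and let $T=S\cap D$. If seller $k$ can deliver positive utility to an agent of $D$, then each of her owners has an arc into $D$. So those owners who are in $S$ are in $T$, and $\theta_{Sk}=\theta_{Tk}$. Hence
$$\sum_{i\in T}\beta_iw_i\ \le\ \sum_k\theta_{Tk}\max_{v\in U_k}\sum_{l\in D}\beta_lv_l\ \le\ \sum_{i\in T}\beta_i(u_i+\varepsilon_0).$$
This contradicts $w_i>u_i+\varepsilon_0$ for $i\in T$. Now apply Lemma 7. □

By Section 2.4, we obtain the first side of the dichotomy.

**Corollary 9** *Consider a plc exchange economy in which every good has a single owner or is valued linearly by all agents. An exact, Pareto optimal core allocation can be computed in polynomial time.*

## 6 Hardness of the Core under Duopoly

We call a search problem PPAD-complete if it is equivalent to End-of-Line under polynomial time reductions. This does not assert that membership in the core can be tested efficiently.

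**Theorem 10** *Fix a rational $\kappa\ge1$. Consider plc exchange economies in which every $f_{ij}$ has at most two pieces, and every good has either one owner or two owners with holdings in the ratio $1:\kappa$.*

1. *Finding a core allocation is PPAD-complete. Finding an allocation in the $(1+1/N)$-core, with $N$ given in unary, is PPAD-hard.*
2. *Under the PCP-for-PPAD conjecture, there is a constant $\alpha>1$ for which finding an allocation in the $\alpha$-core is PPAD-hard.*

### 6.1 Circuits

An instance of *Pure-Circuit* has a set of nodes, each of which is the output of exactly one gate. The nodes of a gate are distinct. We must assign values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied.

- A NAND gate has two inputs. Its output must be 0 if both inputs are 1, and must be 1 if some input is 0.
- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

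This problem is PPAD-complete, even if each node is an input of exactly one gate ([8]; see [9, Theorem 2.1]). The PCP-for-PPAD conjecture [2] is equivalent to the statement that, for some constant $\gamma>0$, satisfying a $1-\gamma$ fraction of the gates of such an instance is PPAD-hard [9, Theorem 2.2]. A proof of the conjecture has been announced (see [21]); we keep it as a hypothesis.

We first pass to a single kind of gate. In a *threshold circuit*, each node $v$ reads a set $\mathrm{In}(v)$ of one or two other nodes, and has a threshold $t_v$. Given numbers $p_u\ge1$, let $\sigma_v=\sum_{u\in\mathrm{In}(v)}p_u$. Node $v$ is *satisfied* if $p_u\le2.1$ for all $u\in\mathrm{In}(v)$, and
$$\sigma_v\ge t_v+0.1\ \Rightarrow\ p_v\le1.1,\qquad\qquad \sigma_v\le t_v-0.1\ \Rightarrow\ p_v\ge1.9 .$$
Interpret $p_u\le1.1$ as 0, $p_u\ge1.9$ as 1, and other values as $\bot$.

The output of a NAND gate reads both inputs, with threshold 3.5. For a PURIFY gate with input $u$ and outputs $v,w$, add two nodes $v',w'$ that read $u$, with thresholds 1.3 and 1.7 respectively. Let $v$ read $v'$ and $w$ read $w'$, both with threshold 1.5.

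If the outputs and added nodes of a gate are satisfied, then so is the gate. For NAND, two inputs equal to 1 give a sum of at least 3.8, and an input equal to 0 gives a sum of at most 3.2. For PURIFY, an input in $\{0,1\}$ is negated twice. In addition, $p_u\ge1.4$ forces $v=1$, and $p_u\le1.6$ forces $w=0$.

In Sections 6.2–6.4, $n$ denotes the number of nodes of the threshold circuit. It is at most four times the number of gates. Each node is read by at most two nodes.

### 6.2 The economy

Let $N$ be a positive multiple of 100. We use convenient units for the goods; rescaling makes all supplies equal to 1.

Create a *buyer* $v$ for each node $v$, who reads $\mathrm{In}(v)$ and has threshold $t_v$. Add *idle* buyers, each reading one node and having threshold 1.5, until every node is read by exactly six buyers. The goods and agents are as follows.

- **Wholesalers.** Each node $u$ has $6.01N$ wholesalers. Each is the sole owner of $1/N$ units of her own *wholesale good*, which has *type* $u$. She has utility 1 per unit for this good and for every currency.
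- **Retailers.** For each buyer $b$ and each $u\in\mathrm{In}(b)$, there is a *retail good* $(u,b)$, also of type $u$. It is owned by two retailers, who hold 1 unit and $\kappa$ units. Both have utility 1 per unit for every good of type $u$.
- **Buyers.** Buyer $b$ is the sole owner of 5 units of her own *currency*. Her utility is
$$\Phi_b=100\sum_{u\in\mathrm{In}(b)}\min(x_{ub},1)+2z_b+c_b+9\min(c_b,\,5-t_b).$$
Here $x_{ub}$ is her amount of the retail good $(u,b)$, $z_b$ is her total amount of wholesale goods of type $b$, and $c_b$ is her amount of her own currency. For idle buyers, omit all terms involving goods of type $b$, here and below.

Only the retail goods have two owners.

### 6.3 Competition removes the retailers' rents

Fix an allocation in the $\alpha$-core, where $\alpha=1+1/N$. Constants in $O(\cdot)$ depend only on $\kappa$. An agent's *claim* is $\alpha$ times her utility. No coalition can give all its members more than their claims.

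Define $p_u$ so that the average claim of a wholesaler of type $u$ is $p_u/N$. The *rent* of a retailer is her claim minus her endowment. Let $\rho_{ub}$ be the smaller rent of the two owners of $(u,b)$. Singleton coalitions show that $p_u\ge1$ and $\rho_{ub}\ge0$.

We price goods of type $u$ at $p_u$ and currencies at 1. For each buyer $b$, define
$$E_b=\sum_{u\in\mathrm{In}(b)}p_ux_{ub}+p_bz_b+c_b,\qquad T_b=\sum_{u\in\mathrm{In}(b)}p_u\rho_{ub},\qquad P_b=p_b+\sum_{u\in\mathrm{In}(b)}p_u .$$
Thus $E_b$ is the cost of her bundle, and $T_b$ is the cost of recruiting her cheaper retailers.

Let $F_b(m)$ be her largest utility from a bundle of cost at most $m$, ignoring supplies. Then $F_b(0)=0$, and all slopes of $F_b$ lie between 1 and 100. Her *regret* is $G_b=F_b(E_b)-\Phi_b\ge0$.

**Lemma 11** *For every buyer $b$,*
$$E_b+T_b-5\ge-O(P_b/N)\qquad\text{and}\qquad G_b\le100\,|E_b+T_b-5|+O(P_b/N).$$

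**Proof :** Let $m=5-T_b-2P_b/N$. If $m<0$, both claims follow from $E_b\ge0>m$ and $G_b\le100E_b\le100(E_b-m)$.

Otherwise, let $(x',z',c')$ attain $F_b(m)$, with all $x'_u\le1$. Form a coalition consisting of $b$ and the following agents:

- for each $u\in\mathrm{In}(b)$, a retailer of $(u,b)$ with rent $\rho_{ub}$, and the $\lfloor N(x'_u+\rho_{ub})\rfloor+1$ wholesalers of type $u$ with the smallest claims;
- the $\lceil Nz'\rceil$ wholesalers of type $b$ with the smallest claims.

There are enough wholesalers, since $x'_u+\rho_{ub}\le m+T_b\le5$ and $z'\le5$. Their claims add up to at most
$$(m-c')+T_b+P_b/N<5-c'.$$
So $b$ can pay each of them more than her claim and still keep $c'$ units of currency. Each retailer gives $x'_u$ units of the retail good to $b$ and receives more than $x'_u+\rho_{ub}$ units of wholesale goods. She therefore exceeds her claim too. Buyer $b$ takes the wholesale goods of type $b$ and gets utility at least $F_b(m)$.

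This coalition does not block, so $F_b(m)\le\alpha\Phi_b$. Supplies bound $\Phi_b$ by a constant, and hence
$$F_b(m)-O(1/N)\le\Phi_b\le F_b(E_b).$$
The bounds on the slopes of $F_b$ now give $E_b\ge m-O(1/N)$ and $G_b\le100|E_b-m|+O(1/N)$. □

For each node $u$, define its *slack* by
$$\omega_u=6.01-z_u-\sum_{b\text{ reads }u}(x_{ub}+2\rho_{ub}). \tag{5}$$

**Lemma 12** *We have*
$$\sum_b\big(T_b+|E_b-5|+G_b\big)+\sum_u\big((p_u-1)|\omega_u|+\max(0,-\omega_u)\big)=O(n/N).$$

**Proof :** Let $k_u$ be the total amount of their own goods kept by wholesalers of type $u$. The total supply of type $u$ is $6.01+6(1+\kappa)$. The two retailers of $(u,b)$ have claims totaling at least $1+\kappa+2\rho_{ub}$. Up to an error of $O(1/N)$, they must hold at least that much of type $u$. Therefore
$$\omega_u\ge k_u-O(1/N)\ge-O(1/N). \tag{6}$$

The wholesalers' total utility is at most $\sum_b(5-c_b)+\sum_uk_u$, which is $O(n)$. It follows that $\sum_up_u=O(n)$, that $\sum_bP_b=O(n)$, and that
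$$6.01\sum_up_u\le\sum_b(5-c_b)+\sum_u\omega_u+O(n/N).$$
On the other hand, multiplying (5) by $p_u$ and summing gives
$$6.01\sum_up_u=\sum_b(E_b-c_b+2T_b)+\sum_up_u\omega_u .$$
Combining the two, we get
$$\sum_b(E_b+T_b-5)+\sum_bT_b+\sum_u(p_u-1)\omega_u\le O(n/N). \tag{7}$$

By Lemma 11 and (6), the negative terms in (7) have total magnitude $O(n/N)$. Hence all the terms have total magnitude $O(n/N)$. The lemma now follows from (6) and the bound on $G_b$ in Lemma 11. □

This is where two owners are needed. A buyer has to pay only one rent in order to deviate, whereas the allocation has to pay both. With one retailer, the middle sum in (7) would be absent.

### 6.4 Reading off a solution

**Lemma 13** *The numbers $p_u$ satisfy all but $O(n/N)$ nodes of the threshold circuit.*

**Proof :** Let $\delta=10^{-5}$. Call a buyer or a node *bad* if its summand in Lemma 12 exceeds $\delta$. There are $O(n/N)$ bad ones. Consider the bipartite graph that joins each buyer to the nodes she reads and to her own node, if she has one. Its degrees are at most 7. So all but $O(n/N)$ nodes have no bad vertex within distance 3. We show that any such node $v$ is satisfied.

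Let $b$ be a buyer who is not bad. Then $\rho_{ub}\le\delta$ and $|E_b-5|\le\delta$, and no change of her bundle that preserves its cost gains more than $\delta$. In particular $x_{ub}\le1+\delta$, since she could exchange any excess over 1 for currency.

First, $p_u\le2.1$ for every node $u$ within distance 2 of $v$. Otherwise, buyer $u$ would gain at least 0.1 per unit by exchanging wholesale goods for currency, so $z_u\le10\delta$. Then $\omega_u\ge0.01-28\delta$, and $(p_u-1)\omega_u>\delta$. This is impossible, since $u$ is not bad.

Second, $x_{ub}\ge1-\delta$ for every buyer $b$ adjacent to $v$ and every $u\in\mathrm{In}(b)$. Her retail goods cost at most $4.2(1+\delta)$, so the rest of her bundle costs more than 0.7. If $x_{ub}<1-\delta$, she can move $\delta$ dollars from the rest of her bundle to the good $(u,b)$. She loses at most $10\delta$ and gains at least $100\delta/2.1$, a contradiction.

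These bounds give
$$|\omega_v-(0.01-z_v)|\le18\delta,\qquad |c_v+p_vz_v-(5-\sigma_v)|\le6\delta .$$

Suppose $\sigma_v\ge t_v+0.1$. Then $c_v+p_vz_v\le5-t_v$. So exchanging all her wholesale goods for currency gains buyer $v$ exactly $(10p_v-2)z_v$, and thus $z_v\le\delta$. Hence $\omega_v\ge0.009$, and $(p_v-1)\omega_v\le\delta$ gives $p_v\le1.1$.

Suppose instead that $\sigma_v\le t_v-0.1$. From $\omega_v\ge-\delta$ we get $z_v\le0.011$, and so $c_v\ge5-t_v+0.05$. Moving 0.05 dollars from currency to wholesale goods gains $0.05(2/p_v-1)$. This gain is at most $\delta$, so $p_v\ge1.9$. □

### 6.5 Proof of Theorem 10

The economy has size polynomial in $N$ and in the size of the circuit, and the numbers $p_u$ are easily computed from the allocation. If $N$ is a sufficiently large multiple of the number of nodes, then Lemma 13 shows that every node is satisfied. Since the core is contained in the $(1+1/N)$-core, this proves the hardness claims of part 1. If $N$ is a sufficiently large constant, at most a $\gamma$ fraction of the gates fail. This proves part 2.

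It remains to reduce the core to a problem in PPAD. We do so for any plc exchange economy. Suppose it has $g$ goods, and take $\varepsilon_0$ from Lemma 7. Set aside the agents who own nothing, and add $\varepsilon_0x/g$ to every function $f_{ij}(x)$. Now each agent owns something and all the functions are strictly increasing. For such economies, computing an exact Walrasian equilibrium is in PPAD [24].

This equilibrium is in the core of the modified economy. Let $u$ be its utility vector under the original functions, with $u_i=0$ for the agents set aside. The modification adds at most $\varepsilon_0$ to the utility of any feasible bundle. So if a coalition blocked $u+\varepsilon_0\mathbf 1$, its members with nonzero endowments would block in the modified economy. Lemma 7 therefore yields an exact core allocation. □

Splitting each retail good into two goods, one per retailer, does not affect the hardness proof. Every good then has a single owner, but buyers have utility terms $\min(x_1+x_2,1)$ that involve two owners. So additivity across owners cannot be dropped from the results of Section 5, unless all of PPAD can be solved in polynomial time.

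## 7 The Welfare Theorems

**Theorem 14** *In every market, equilibrium utilities are Pareto optimal. In a polyhedral market, every Pareto optimal $u^*\in U$ is the utility vector of an equilibrium for some choice of shares.*

**Proof :** By (E1), equilibrium utilities maximize $\beta\cdot u$ over $U$, and $\beta>0$. This proves the first claim.

A Pareto optimal point $u^*$ of a polytope maximizes $\beta\cdot u$ for some $\beta>0$. Any plans that add up to $u^*$ then satisfy (E1). The shares $\theta_{ik}=\beta_iu_i^*/(\beta\cdot u^*)$ give (E2). If $u^*=0$, any shares do. □

## 8 Discussion

Price discrimination was introduced in [15] to obtain a tractable alternative to a traditional market. Corollary 9 shows that it also solves a traditional problem exactly. Theorem 10 shows that the economic precondition for perfect discrimination, namely monopoly, is also what makes this computation possible.

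Our algorithms use the ellipsoid method and lattice basis reduction. We leave open whether Theorem 6 and Corollary 9 have combinatorial proofs in the style of [15]. We also do not know the complexity of the core when a good may have two owners but neither owner has any use for it. Our reduction relies on the retailers valuing their own stock.
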